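# Posterior sampling for reinforcement learning: the exact limits of Dirichlet optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case probability that a draw from a Dirichlet posterior is optimistic. Fix the Kullback–Leibler cost of reaching a target and the Dirichlet weight of the best state. Our main result is that, among all linear projections, a Beta distribution is the least likely to reach the target. This holds in every dimension, for all positive parameters and at every threshold.

We also find the optimal constant in the anti-concentration inequality of Agrawal and Jia. With its additive error removed, the inequality holds with probability $0.3978\ldots$ in place of $\Omega(1/S)$, and no larger constant is possible. Finally, we show that their rule for rarely visited state-action pairs, as stated, causes linear regret on a two-state MDP, and that our bound allows the rule to be deleted.

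## 1 Introduction

A posterior sampling algorithm explores an unknown Markov Decision Process (MDP) by planning in a model drawn from its current beliefs. Worst-case analyses of such algorithms usually rest on optimism: a sampled transition vector must, often enough, look at least as valuable as the true one. With $S$ states and a Dirichlet posterior, this is a question about the tail of a linear projection of a Dirichlet vector. The answer decides how many samples the analysis needs and how heavy the prior must be.

Agrawal and Jia (2017) developed this approach for communicating MDPs. Their Proposition 5.1 concerns Dirichlet vectors whose parameters are all at least $6$. It says that a projection exceeds its mean by about one eighth of a standard deviation, less an additive error, with probability $\Omega(1/S)$. Their algorithm therefore draws $\tilde O(S)$ samples per state-action pair. At pairs with few observations it uses a separate, non-Bayesian rule, which they suspected could be avoided. We refer throughout to the corrected version of their paper, which states a regret bound of $\tilde O(DS\sqrt{AT})$.

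**Our main contribution** is an exact solution of the underlying extremal problem. Theorem 1 shows that a convex transformation of the state values can only make optimism less likely, once thresholds are matched by their Kullback–Leibler cost. The worst value vector is therefore an indicator, and the worst probability is a Beta tail. Theorem 2 solves the variance-normalized problem of Proposition 5.1.

We then turn to the algorithm. Theorem 3 is a counterexample to its stated regret guarantee. Theorem 4 uses our bound, with Dirichlet parameters smaller than $1/S$, to recover that guarantee from posterior samples alone.

The closest earlier results extend the Beta estimates of Alfers and Dinges (1984).

- Tiapkin et al. (2022) prove a dimension-free Gaussian lower bound with a factor $1-\varepsilon$. It needs an artificial best state whose weight is at least a large constant plus a logarithm of the sample size. They use it to obtain logarithmically many samples in episodic MDPs, and Xu et al. (2026) use it for stochastic shortest paths.
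- Belomestny et al. (2023) remove the logarithm and the artificial state, but require weight of order $\varepsilon^{-2}$ on both extreme states.

Both bounds compute the cost after removing one unit of weight from the best state. Thus the factor $1/S$ was already known to be avoidable under a heavy prior. Our bound has no error factor, shift or minimum weight, and it is attained for every weight and cost.

Among **other related work**, Grünbaum's (1960) inequality for a simplex is the case of Theorem 1 with unit parameters and zero cost. Osband et al. (2016) compare Dirichlet projections with Beta variables in convex order, and Perrault (2025) sharpens exponential tail estimates. Both give upper bounds on tails. Algorithms that do not sample already attain the minimax regret rate (Boone and Zhang, 2024; Zamir et al., 2026), and Theorem 4 does not compete with that rate.

Our proofs borrow several ideas. The curve on which the cumulant function is real is the *spine* of Kwaśnicki (2019), and Tang (2024) uses a similar contour for simplex slicing. Ordering distributions by convex transformations is due to van Zwet (1964), and our sign-change argument follows Karlin and Novikoff (1963). The variational method behind Theorem 2 comes from Székely and Bakirov (2003); Hallman (2024) applies it to the far tails of indefinite quadratic forms.

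## 2 Preliminaries and Problem Definition

### 2.1 Communicating MDPs

The MDP has $S\ge2$ states, $A$ actions, known rewards $r_{s,a}\in[0,1]$ and unknown transition vectors $P_{s,a}$. Let $E^x_s$ be the least expected time needed to reach state $x$ from state $s$, with $E^x_x=0$. The diameter $D=\max_{s,x}E^x_s$ is finite.

There is an optimal gain $\lambda^*$ and a bias vector $h^*$ such that (Bartlett and Tewari, 2009)
$$\lambda^*+h^*_s=\max_a\,(r_{s,a}+P_{s,a}^\top h^*),\qquad \max h^*-\min h^*\le D. \tag{1}$$
The regret after $T$ steps is $\mathcal R(T)=T\lambda^*-\sum_{t\le T}r_{s_t,a_t}$.

### 2.2 The optimism problem

Let $\alpha\in(0,\infty)^S$, $m=\sum_i\alpha_i$, $\bar p=\alpha/m$ and $\tilde p\sim\mathrm{Dirichlet}(\alpha)$. We call $\alpha_i$ the *weight* of coordinate $i$. Fix a nonconstant $h\in\mathbb R^S$ and a target $u\in(\min h,\max h)$. Then $c=h-u\mathbf 1$ has entries of both signs.

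Write $G_b$ for a gamma variable with shape $b$ and scale $1$. A Dirichlet vector is a normalized vector of independent gamma variables, so
$$\Pr(\tilde p^\top h\ge u)=\Pr\Big(\sum_i c_iG_{\alpha_i}\ge0\Big). \tag{2}$$

**Definition 1 (Cost).** The signed cost of the target $u$ is
$$J(\alpha,h,u)=\operatorname{sgn}(u-\bar p^\top h)\cdot m\min\{\mathrm{KL}(\bar p\,\|\,q):q\in\Delta^S,\ q^\top h=u\}.$$

The map $u\mapsto J(\alpha,h,u)$ is a continuous increasing bijection onto $\mathbb R$. To write it in dual form, let
$$K_c(z)=-\sum_i\alpha_i\log(1-c_iz),$$
with principal logarithms. On the real interval $(1/\min c,\,1/\max c)$ this function is strictly convex and tends to $+\infty$ at both ends. We set $K_c=+\infty$ on the rest of the real line.

The minimizer $\mu_c$ has the sign of $u-\bar p^\top h$. The optimal $q$ in Definition 1 is $q_i=\bar p_i/(1-\mu_cc_i)$, and hence $|J|=-K_c(\mu_c)$ (Honda and Takemura, 2010). Equivalently,
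$$J(\alpha,h,u)=J_c:=\sup_{\mu\ge0}\,(-K_c(\mu))-\sup_{\mu\le0}\,(-K_c(\mu)). \tag{3}$$

Both (2) and (3) are continuous in $c$. Neither changes if we multiply $c$ by a positive number, merge or split coordinates of equal value, or append a coordinate of value $u$.

**Definition 2 (Beta and gamma profiles).** For $0<\nu<m$ and $L\in\mathbb R$, let $x\in(0,1)$ and $y>0$ solve
$$\operatorname{sgn}(x-\tfrac\nu m)\;m\,\mathrm{kl}(\tfrac\nu m,x)=L,\qquad \operatorname{sgn}(y-\nu)\,\big(y-\nu-\nu\log\tfrac y\nu\big)=L,$$
where $\mathrm{kl}$ is the Bernoulli divergence. Put
$$B_{\nu,m}(L)=\Pr(\mathrm{Beta}(\nu,m-\nu)\ge x),\qquad B_\nu(L)=\Pr(G_\nu\ge y).$$

Our problem is to minimize (2) given the cost and a lower bound on the weight of the best coordinate.

## 3 Algorithm Description

The algorithm of Agrawal and Jia has parameters $\psi,\omega,\kappa,\eta$.

**Doubling epochs.** An epoch ends once the count of the pair just played is at least twice its count at the start of the epoch. At the start of each epoch, every pair receives $\psi$ fresh independent samples. Below, $n$ is the number of observations of the pair, and $n_i$ of them led to state $i$.

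**Posterior sampling.** If $n\ge\eta$, the samples are Dirichlet with weights $\alpha_i=(n_i+\omega)/\kappa$. Every weight is at least $\nu=\omega/\kappa$.

**Simple optimistic sampling.** If $n<\eta$, put $\hat p_i=n_i/n$ and
$$p^-_i=\Big[\hat p_i-\sqrt{3\hat p_i\log(4S)/n}-3\log(4S)/n\Big]^+,$$
with $p^-=0$ when $n=0$. Each sample is $p^-$ with the missing mass placed on a uniformly random state.

**Extended MDP.** Each sample becomes a separate action with the original reward. Throughout the epoch, the agent follows a gain-optimal policy of this extended MDP.

For confidence level $1-\rho$, Agrawal and Jia take $\omega/\kappa=6$, $\psi=\Theta(S\log(SA/\rho))$ and $\eta=\sqrt{TS/A}+12\omega S^4$.

## 4 Optimism and Regret Bounds

The lemmas used in this section are proved in Section 5 and the appendix.

### 4.1 The worst-case probability of optimism

**Theorem 1.** *Let $\alpha,h,u$ be as in Section 2.2, and let $L=J(\alpha,h,u)$.*

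*(a) Let $g_i=F(h_i)$, where $F:\mathbb R\to\mathbb R$ is convex and nondecreasing and $g$ is nonconstant. If $J(\alpha,g,v)=L$, then*
$$\Pr(\tilde p^\top h\ge u)\ \ge\ \Pr(\tilde p^\top g\ge v).$$

*(b) If the coordinates where $h$ is largest have total weight at least $\nu>0$, then*
$$\Pr(\tilde p^\top h\ge u)\ \ge\ B_{\nu,m}(L)\ \ge\ B_\nu(L).$$
*The first inequality is an equality when $h$ is the indicator of a set of weight $\nu$. Moreover, $B_{\nu,m}(L)\to B_\nu(L)$ as $m\to\infty$.*

*Proof.* Put $c=h-u\mathbf 1$. Part (a) has two steps.

**Angles.** By Lemma 5.1, for each $\tau>|L|$ the equation $K_c(z)=-\tau$ has exactly one solution in the open upper half-plane. Let $\varphi_c(\tau)\in(0,\pi)$ be its argument. For $0<\tau\le|L|$, put $\varphi_c(\tau)=0$ if $L>0$ and $\varphi_c(\tau)=\pi$ if $L<0$. The same lemma gives
$$\Pr(\tilde p^\top h\ge u)=\frac1\pi\int_0^\infty\varphi_c(\tau)\,e^{-\tau}\,d\tau. \tag{4}$$
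The two costs are equal, so it suffices to prove $\varphi_c(\tau)\ge\varphi_{g-v\mathbf 1}(\tau)$ for every $\tau>|L|$.

**Comparison.** Suppose this fails at some $\tau$. Choose $\bar v>v$ with $J(\alpha,g,\bar v)=\tau$. By Lemma 5.2, the angle $\varphi_{g-v'\mathbf 1}(\tau)$ is continuous in $v'\in[v,\bar v)$ and tends to $0$ as $v'\uparrow\bar v$. It therefore equals $\varphi_c(\tau)$ for some $v'>v$.

The two solutions are then $z$ and $Cz$ for some $C>0$. The vector $d=C(g-v'\mathbf 1)$ satisfies $K_d(z)=-\tau=K_c(z)$, and it is a convex nondecreasing function of $c$. Lemma 5.3 gives
$$L=J_c\ge J_d=J(\alpha,g,v')>L.$$
This contradiction proves (a).

For (b), first suppose that the top weight is exactly $\nu$. Let $h'$ be the second largest distinct value of $h$, and take $F(y)=(y-h')^+/(\max h-h')$. Then $g$ is the indicator of the top coordinates and $\tilde p^\top g\sim\mathrm{Beta}(\nu,m-\nu)$. Part (a) gives the first inequality, and the equality case is immediate.

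If the top weight exceeds $\nu$, merge the top coordinates and split off a coordinate of weight $\nu$. Raise its value by $\varepsilon$, apply the case just proved, and let $\varepsilon\downarrow0$.

Finally, take the indicator example and append a coordinate of value $u$ and weight $M$. The probability and the cost are unchanged, so $B_{\nu,m}(L)\ge B_{\nu,m+M}(L)$. As $m\to\infty$, the variable $m\,\mathrm{Beta}(\nu,m-\nu)$ converges in law to $G_\nu$, and $m\,\mathrm{kl}(\nu/m,y/m)\to y-\nu-\nu\log(y/\nu)$. Thus $B_{\nu,m}(L)$ decreases to $B_\nu(L)$. ∎

Applying (b) to $(-h,-u)$ gives the exact maximum as well. If the coordinates where $h$ is smallest have weight at least $\nu$, then $\Pr(\tilde p^\top h\ge u)\le1-B_{\nu,m}(-L)$.

**Corollary 4.1 (Number of samples).** *Fix $S\ge2$, $\nu>0$, $L\in\mathbb R$ and $\rho\in(0,1)$. Consider all $(\alpha,h,u)$ with $\min_i\alpha_i\ge\nu$ and cost at most $L$. The least $\psi$ such that, in every such instance, one of $\psi$ independent draws reaches $u$ with probability at least $1-\rho$ is*
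$$\psi=\left\lceil\frac{\log\rho}{\log(1-B_\nu(L))}\right\rceil .$$

*Proof.* By Theorem 1(b), the supremum of the failure probability is $(1-B_\nu(L))^\psi$. ∎

In the algorithm, the worst case is a well-observed pair whose only valuable successor has never been seen. For fixed $L>0$, Definition 2 gives
$$B_\nu(L)\to1-\Phi(\sqrt{2L})\quad(\nu\to\infty),\qquad B_\nu(L)\sim\nu\int_L^\infty\frac{e^{-y}}y\,dy\quad(\nu\to0),$$
where $\Phi$ is the standard normal distribution function. So for fixed $L>0$ and $\rho\le1/2$, the required number of samples is $\Theta((1+\kappa/\omega)\log(1/\rho))$. It depends on $S$ only through the choice of prior.

### 4.2 The optimal constant in the inequality of Agrawal and Jia

By the law of total variance, the quantity $\sum_i\bar\gamma_i\bar c_i^2$ in their Proposition 5.1 equals $\mathrm{Var}_{\bar p}(h)$. The setting of that proposition is the case $\nu=6$, $\delta=1/8$ below.

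**Theorem 2.** *Let $S\ge2$, $\nu\ge2$ and $0\le\delta\le1/8$. Over all $\alpha$ with $\min_i\alpha_i\ge\nu$ and all nonconstant $h$,*
$$\inf\ \Pr\Big((\tilde p-\bar p)^\top h\ge\delta\sqrt{\mathrm{Var}_{\bar p}(h)/m}\Big)=\Pr\big(G_\nu\ge\nu+\delta\sqrt\nu\big).$$
*For $\nu=6$ and $\delta=1/8$ the value is $0.3978\ldots$*

*Proof.* Taking $\alpha_1=\nu$, $h$ the indicator of coordinate $1$, and $m\to\infty$ shows that the infimum is at most the right side.

For the converse, normalize $h$ so that $\bar p^\top h=0$ and $\sum_i\alpha_ih_i^2=1$. The event becomes $X\ge0$, where $X=\sum_i(h_i-\delta/m)G_{\alpha_i}$. This variable has mean $-\delta$ and variance $1+\delta^2/m\ge1$. So the event contains $\{X-\mathbb EX\ge\delta\sqrt{\mathrm{Var}X}\}$.

It therefore suffices to minimize $\Pr(Z\ge\delta)$ over
$$Z=\sum_ic_i(G_{\alpha_i}-\alpha_i),\qquad \sum_i\alpha_ic_i^2=1. \tag{5}$$
For fixed $\alpha$, a minimizer exists by compactness. By Lemma 5.4 its nonzero coefficients are all equal. Hence $Z=\pm Y_b$ for some $b\ge\nu$, where $Y_b=(G_b-b)/\sqrt b$. Lemma A.2 gives
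$$\Pr(-Y_b\ge\delta)\ge\Pr(Y_b\ge\delta)\ge\Pr(Y_\nu\ge\delta).\qquad∎$$

The range of $\delta$ has not been optimized, but some restriction is necessary. Replacing $h$ by $-h$ in the extremal example shows that the infimum is $0$ for $\delta\ge\sqrt\nu$.

### 4.3 Simple optimistic sampling

The next example shows that Theorem 1 of Agrawal and Jia does not hold for the algorithm as stated.

**Theorem 3.** *For every $p_0<1$ there are $c_0>0$, $T_0$ and an MDP with $S=A=2$ and $D=1$ with the following property. For all $T\ge T_0$, all $\eta\ge\sqrt T$ and all $\psi,\omega,\kappa$, the algorithm of Section 3 has $\Pr(\mathcal R(T)\ge c_0T)\ge p_0$.*

*Proof.* Let $r_0=1/(3/2+\varepsilon)$, with $\varepsilon>0$ chosen below. The following MDP has $\lambda^*=2/3$.

| State | Action | Reward | Next state |
|---|---|---|---|
| 1 | stay | $r_0$ | 1 |
| 1 | go | 0 | 2 |
| 2 | work | 1 | 1 or 2, equally likely |
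| 2 | quit | 0 | 1 |

Generate the outcomes of *work* in advance, and let $\hat q_k$ be the fraction of the first $k$ that lead to state 1. Let $\mathcal E_n$ be the event that outcome number $2n$ leads to state 1 and
$$\min_{n\le k\le2n}\big(\hat q_k-9/\sqrt k\big)>\tfrac12. \tag{6}$$
Donsker's theorem and the independence of the last outcome give $\liminf_n\Pr(\mathcal E_n)>0$. By the Hewitt–Savage law, infinitely many $\mathcal E_n$ occur almost surely. So we can fix $N$ and $\varepsilon$ such that, with probability at least $p_0$, some $\mathcal E_n$ with $n\le N$ occurs and the left side of (6) exceeds $1/2+\varepsilon$. Assume this event, and take $T>4N^2$, so that $\eta>2n$.

Consider an epoch that starts with $k\in[n,2n]$ observations of *work*. Since $\sqrt{3\log8}+3\log8<9$, every sample for *work* leaves state 2 with probability greater than $1/2+\varepsilon$. Every policy of the extended MDP that uses *go* then has gain less than $r_0$. A policy that uses *stay* and *work* has gain at least $r_0$. Thus the algorithm selects *stay* in this epoch.

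If *work* is played a $2n$-th time, the doubling rule ensures that this happens in such an epoch. The agent then moves to state 1. Every later epoch starts with count $2n$, so the agent never leaves state 1 again. Reward $1$ is therefore collected at most $2N$ times, and $\mathcal R(T)\ge(2/3-r_0)T-2N$. ∎

The gap in the original argument is in Case 2 of its Lemma 5.3. There, the event $p^-\le P_{s,a}$ depends on the data, which all $\psi$ samples share, so resampling cannot raise its probability. Enlarging $\log(4S)$ to order $\log(SAT/\rho)$ removes this defect. Theorem 1 lets us dispense with the rule altogether.

**Theorem 4.** *Let $\rho\in(0,1)$ and $\ell=\log(4SAT/\rho)$. Run the algorithm of Section 3 with*
$$\eta=0,\qquad\omega=1/S,\qquad\kappa=4\ell,\qquad\psi=\lceil40S\kappa^2\rceil.$$
*For every communicating MDP and every $T$, with probability at least $1-\rho$,*
$$\mathcal R(T)=O\big(DS\sqrt{AT}\,\ell\big).$$

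*Proof.* The bound is trivial unless $T\ge\max(2D,A)$. We use the decomposition of Jaksch et al. (2010) and Agrawal and Jia.

**Optimism and diameter.** By Lemma 5.5, the following holds with probability at least $1-\rho/2$. In every epoch, for every pair $(s,a)$ and each of the $S+1$ vectors $h\in\{h^*,-E^1,\dots,-E^S\}$, some sample $Q$ satisfies
$$Q^\top h\ge P_{s,a}^\top h-D/T. \tag{7}$$
Take $h=h^*$ and the maximizing actions in (1). Telescoping shows that the optimal gain of the extended MDP in epoch $k$ satisfies $\tilde\lambda_k\ge\lambda^*-D/T$.

Next take $h=-E^x$ and the fastest actions towards $x$. Each state $s\ne x$ then has a sample with $Q^\top E^x\le E^x_s-1/2$. By optional stopping, the extended MDP has diameter at most $2D$, so its bias $\tilde h_k$ has span at most $2D$.

**Deviations.** Consider a pair with $n$ observations, so that $m=(n+1)/\kappa$. For a set $U$ of states, Chernoff's bound in (2) and Pinsker's inequality give $\Pr(Q(U)\ge\bar p(U)+y)\le e^{-2my^2}$. Apply Hoeffding's inequality to $\hat p(U)$, use $\|\bar p-\hat p\|_1\le2/(n+1)$, and take a union bound. With probability at least $1-\rho/4$, all samples satisfy
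$$\|Q-P_{s,a}\|_1=O\big(\ell\sqrt{S/(n+1)}\big). \tag{8}$$

All samples have full support, so a gain-optimal policy attains the maximum in the optimality equation at every state. Let $Q_t$ be the sample it uses at time $t$, let $k$ be the epoch containing $t$, and let $P_t=P_{s_t,a_t}$. Then
$$\mathcal R(T)\le D+\sum_t(Q_t-P_t)^\top\tilde h_k+\sum_t\big(P_t^\top\tilde h_k-\tilde h_k(s_{t+1})\big)+\sum_t\big(\tilde h_k(s_{t+1})-\tilde h_k(s_t)\big).$$
By (8) and the doubling rule, the first sum is $O(D\ell\sqrt S\sqrt{SAT})$. By Azuma's inequality, the second is $O(D\sqrt{T\ell})$ with probability at least $1-\rho/4$. The third telescopes within each of the $O(SA\ell)$ epochs, so it is $O(DSA\ell)$. Since $T\ge A$, the theorem follows. ∎

## 5 Proofs of the lemmas used in Section 4

### 5.1 Notation

Let $\mathbb H$ be the open upper half-plane. For a vector $c$ with entries of both signs, put
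$$\xi_c(y)=\sum_i\alpha_i\big(\mathbb 1\{y<c_i\}-\mathbb 1\{y<0\}\big).$$
This function is bounded, has compact support and satisfies $y\,\xi_c(y)\ge0$. On $\mathbb H$, and on the real interval where $K_c$ is finite,
$$K_c(z)=z\int\frac{\xi_c(y)}{1-yz}\,dy. \tag{9}$$

### 5.2 Angles

**Lemma 5.1.** *For every $\tau>|J_c|$ there is exactly one $z\in\mathbb H$ with $K_c(z)=-\tau$, and (4) holds.*

*Proof.* We drop the subscript $c$ from $K$ and $\xi$. For $z=re^{i\varphi}\in\mathbb H$, equation (9) reads $K(z)=zU-r^2V$, where
$$U=\int\frac{\xi(y)\,dy}{|1-yz|^2},\qquad V=\int\frac{y\,\xi(y)\,dy}{|1-yz|^2}.$$
So $K(z)$ is real exactly when $U=0$. Also,
$$\frac{\partial U}{\partial\varphi}=-2r\sin\varphi\int\frac{y\,\xi(y)\,dy}{|1-yz|^4}<0 .$$
The limits of $U$ as $\varphi\downarrow0$ and $\varphi\uparrow\pi$ are $K'(r)$ and $K'(-r)$. Here $K'$ is read as $+\infty$ to the right of the interval where $K$ is finite, and as $-\infty$ to its left. Hence $U$ has a zero $\varphi(r)\in(0,\pi)$ if and only if $r>|\mu_c|$. This zero is unique and smooth in $r$.

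Put $z(r)=re^{i\varphi(r)}$ and $\tau(r)=-K(z(r))=r^2V$. On this curve $\partial_\varphi\operatorname{Im}K\ne0$, so $K'\ne0$ and therefore $\tau'(r)\ne0$. As $r\to\infty$,
$$\tau(r)\ge\int\frac{r^2y\,\xi(y)}{(1+r|y|)^2}\,dy\ \longrightarrow\ \int\frac{\xi(y)}y\,dy=\infty .$$

As $r\downarrow|\mu_c|$ we have $z(r)\to\mu_c$. This is clear if $\mu_c=0$. If $\mu_c>0$, then for each fixed $\varphi_0\in(0,\pi)$ we have $U<K'(\mu_c)=0$ at the point $\mu_ce^{i\varphi_0}$. Thus $\varphi(r)<\varphi_0$ for $r$ near $\mu_c$. The case $\mu_c<0$ is symmetric. So $\tau(r)$ increases from $|J_c|$ to $\infty$, which proves the first claim.

For (4), define on $\mathbb H$
$$\Psi(z)=\log z+\int_0^z\frac{e^{K(\zeta)}-1}\zeta\,d\zeta,\qquad\text{so that}\quad\Psi'(z)=\frac{e^{K(z)}}z .$$
By (2) and Fact 1, $\operatorname{Im}\Psi(ir)\to\pi\Pr(\tilde p^\top h\ge u)$ as $r\to\infty$. On large semicircles $|e^K|$ decays uniformly like a negative power of $r$. Hence $\operatorname{Im}\Psi(z(r))$ has the same limit.

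Along the curve, $d\operatorname{Im}\Psi=e^{-\tau}d\varphi$. Therefore the function
$$H(r)=\operatorname{Im}\Psi(z(r))-e^{-\tau(r)}\varphi(r)$$
satisfies $dH=\varphi e^{-\tau}d\tau$ and $H(\infty)=\pi\Pr(\tilde p^\top h\ge u)$.

As $r\downarrow|\mu_c|$, the integral in $\Psi$ tends to a real number, so $H(r)=\varphi(r)(1-e^{-\tau(r)})+o(1)$. The limit is $0$ if $J_c\ge0$ and $\pi(1-e^{-|J_c|})$ otherwise. In both cases it equals $\int_0^{|J_c|}\varphi_c(\tau)e^{-\tau}d\tau$. Integrating $dH$ gives (4). ∎

**Lemma 5.2.** *Suppose $|J(\alpha,g,v)|<\tau=J(\alpha,g,\bar v)$. Then $v'\mapsto\varphi_{g-v'\mathbf 1}(\tau)$ is continuous on $[v,\bar v)$ and tends to $0$ as $v'\uparrow\bar v$.*

*Proof.* For $v'\in[v,\bar v)$, the holomorphic function $K_{g-v'\mathbf 1}+\tau$ has a unique zero in $\mathbb H$. By Hurwitz's theorem this zero is continuous in $v'$.

At $v'=\bar v$, the function vanishes at its real minimizer $\bar\mu>0$ and is holomorphic near $\bar\mu$. By Hurwitz's theorem again, it has zeros converging to $\bar\mu$ as $v'\uparrow\bar v$. These zeros are not real, because the minimum on the real line is $\tau-|J(\alpha,g,v')|>0$. They occur in conjugate pairs, so the zero in $\mathbb H$ converges to $\bar\mu$. ∎

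### 5.3 Comparison

The next lemma is the main step. Agreement of two cumulant functions at a single complex point orders them on each real half-line.

**Lemma 5.3.** *Let $c$ and $d$ each have entries of both signs, with $d_i=F(c_i)$ for a convex nondecreasing $F:\mathbb R\to\mathbb R$. If $K_c(z)=K_d(z)$ for some $z\in\mathbb H$, then $J_c\ge J_d$.*

*Proof.* Let $I$ be the smallest closed interval containing all $c_i$ and $d_i$. The function
$$\sigma(y)=\xi_c(y)-\xi_d(y)=\sum_i\alpha_i\big(\mathbb 1\{c_i>y\}-\mathbb 1\{F(c_i)>y\}\big)$$
vanishes outside $I$. By convexity, the set $I_0=\{y\in I:F(y)\le y\}$ is an interval, possibly empty.

- If $y\in I_0$, then $F(c_i)>y$ implies $c_i>y$, so $\sigma(y)\ge0$.
- If $y\in I\setminus I_0$, then $c_i>y$ implies $F(c_i)>y$, so $\sigma(y)\le0$.

Put $w(y)=|1-yz|^2$. By (9), the hypothesis says that $\int\sigma(y)(1-y\bar z)/w(y)\,dy=0$. Taking imaginary and real parts gives
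$$\int\frac{y\,\sigma(y)}{w(y)}\,dy=0,\qquad\int\frac{\sigma(y)}{w(y)}\,dy=0. \tag{10}$$
If $I_0$ has length zero, then (10) forces $\sigma=0$ almost everywhere, and $K_c=K_d$. So assume that $I_0$ has positive length.

Let $\mu$ be a real point where both $K_c$ and $K_d$ are finite, so that $1-\mu y>0$ on $I$. The function $R(y)=w(y)/(1-\mu y)$ is convex on $I$, because
$$R''(y)=\frac{2|z-\mu|^2}{(1-\mu y)^3}>0.$$
Let $R_0$ be the affine function that agrees with $R$ at the endpoints of $I_0$. Then $\sigma\cdot(R-R_0)\le0$ on $I$, and (10) yields
$$\int\frac{\sigma(y)}{1-\mu y}\,dy=\int\frac{\sigma(y)\,(R(y)-R_0(y))}{w(y)}\,dy\le0 .$$
By (9), $K_c(\mu)\le K_d(\mu)$ if $\mu\ge0$, and $K_c(\mu)\ge K_d(\mu)$ if $\mu\le0$.

On either half-line, the smaller function cannot become infinite before the larger one does. The inequalities therefore hold on the entire half-lines, and (3) gives $J_c\ge J_d$. ∎

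### 5.4 Minimizers under a variance constraint

**Lemma 5.4.** *Let $\min_i\alpha_i\ge2$ and $0\le\delta\le1/8$. If $c$ minimizes $\Pr(Z\ge\delta)$ in (5), then its nonzero entries are all equal.*

*Proof.* Discard the zero entries, and suppose that $c_1\ne c_2$. Let $E,E'$ be standard exponential variables, independent of each other and of $Z$. Write $f$, $f_i$ and $f_{12}$ for the densities of $Z$, $Z+c_iE$ and $Z+c_1E+c_2E'$.

The characteristic function of $Z$ is $O(|y|^{-4})$, locally uniformly in $c$. Fourier inversion and differentiation under the integral give
$$f=f_i+c_if_i',\qquad f_1=f_{12}+c_2f_{12}',\qquad f_2=f_{12}+c_1f_{12}', \tag{11}$$
$$\frac{\partial}{\partial c_i}\Pr(Z\ge\delta)=\alpha_i\big(f_i(\delta)-f(\delta)\big),\qquad xf(x)=\sum_i\alpha_ic_i\big(f_i(x)-f(x)\big). \tag{12}$$
We have $f(\delta)>0$. Indeed, $Z$ has mean $0$, and the right endpoint of its support is at least $\sum_i\alpha_i|c_i|\ge\sqrt2$.

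The Lagrange condition is $f_i(\delta)-f(\delta)=\Lambda c_i$ for all $i$. The second identity in (12) shows that $\Lambda=\delta f(\delta)$. Then (11) gives $f_1'(\delta)=f_2'(\delta)=-\delta f(\delta)$, and consequently
$$f_{12}''(\delta)=0,\qquad f_{12}'(\delta)=-\delta f(\delta),\qquad f_{12}(\delta)=\big(1+\delta(c_1+c_2)\big)f(\delta).$$

The constraint in (5) gives $c_1^2+c_2^2\le1/2$, so $|c_1+c_2|\le1$. Hence $f_{12}(\delta)>0$, and $\gamma=-f_{12}'(\delta)/f_{12}(\delta)$ lies in $[0,1/7]$. Also,
$$M:=\int y^2f_{12}(\delta+y)\,dy=1+c_1^2+c_2^2+(c_1+c_2-\delta)^2<3. \tag{13}$$

We show that this slope is too small for an inflection point. By Lemma A.1, $f_{12}''$ has at most two zeros on $\{f_{12}>0\}$. These must be the global maximum and minimum points of $f_{12}'$. Since $f_{12}'(\delta)\le0$, the point $\delta$ is the minimum, and $\gamma>0$. Thus $f_{12}(\delta+y)\ge f_{12}(\delta)(1-\gamma y)$ for $y\ge0$. Integrating over $[0,1/\gamma]$ gives
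$$M\ge\frac{f_{12}(\delta)}{12\gamma^3}\ge\frac{343}{12}f_{12}(\delta).$$

All shapes are at least $1$, so $f_{12}$ is log-concave and $f_{12}(\delta+y)\le f_{12}(\delta)e^{-\gamma y}$ for all $y$. By (13) and Chebyshev's inequality,
$$\tfrac23\le\int_{-3}^3f_{12}(\delta+y)\,dy\le14\sinh(3/7)\,f_{12}(\delta)<6.2\,f_{12}(\delta).$$
So $f_{12}(\delta)>0.107$, and $M>3.05$. This contradicts (13). ∎

### 5.5 Optimism under a light prior

**Lemma 5.5.** *With the parameters of Theorem 4, the following holds with probability at least $1-\rho/2$. For every epoch, every pair and every $h\in\{h^*,-E^1,\dots,-E^S\}$, some sample satisfies (7).*

*Proof.* Fix a pair, a vector $h$ and the first $n<T$ observations of that pair. Put $u=P_{s,a}^\top h-D/T$. We may assume $u>\min h$, since otherwise every sample satisfies (7).

Let $y_i=(\max h-h_i)/(\max h-u)$. Then $0\le y_i\le T$ and $P_{s,a}^\top y\le1$. Let $X_1,\dots,X_n$ be the values of $y$ at the observed successors. Substituting $\mu=\beta/(\max h-u)$ in (3) and using $\omega S=1$, we get
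$$\kappa\,J(\alpha,h,u)\le\log T+\log\max_{0\le\beta\le1}\prod_{j=1}^n(1-\beta+\beta X_j).$$

We bound the maximum as in the theory of universal portfolios (Cover and Ordentlich, 1996). Let $W_k$ be the average of $\prod_{j\in I}X_j$ over all $k$-element sets $I$. The product equals $\sum_k\binom nk\beta^k(1-\beta)^{n-k}W_k$, which is at most $\sum_{k=0}^nW_k$. This sum has expectation at most $n+1\le T$. Markov's inequality gives $\Pr(J>1)\le T^2e^{-\kappa}$.

Now suppose $J\le1$. Every weight is at least $\nu=1/(S\kappa)\le1/16$, and $2-\nu-\nu\log(2/\nu)>1$. By Theorem 1, each sample reaches $u$ with probability at least
$$B_\nu(1)\ge\Pr(G_\nu\ge2)\ge\nu\int_2^3\frac{e^{-y}}y\,dy\ge\frac\nu{40}.$$
So all $\psi$ samples of an epoch fail with conditional probability at most $e^{-\kappa}$.

A union bound over pairs, vectors, counts and epochs bounds the total failure probability by $SA(S+1)(T^3+T)e^{-\kappa}\le\rho/2$. ∎

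## 6 Conclusions

The worst-case optimism of a Dirichlet draw is determined by the cost of the target, the weight of the best state and the total weight. The number of states plays no role. At the parameters of Agrawal and Jia, the probability $\Omega(1/S)$ improves to an explicit optimal constant. With weights of order $1/S$ and fixed positive cost, the probability really is of order $1/S$. Up to logarithms, this is the regime in which their $\tilde O(S)$ samples make the non-Bayesian rule unnecessary.

We leave open the exact variance-normalized infimum for $\nu<2$ or for $1/8<\delta<\sqrt\nu$. It would also be useful to have an analogue of Theorem 1 for several simultaneous targets, as arise in constrained MDPs.

## References

- S. Agrawal and R. Jia. Posterior sampling for reinforcement learning: worst-case regret bounds. arXiv:1705.07041, 2017 (corrected version).
- D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete*, 1984.
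- P. Bartlett and A. Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 1996.
- J. Gil-Pelaez. Note on the inversion theorem. *Biometrika*, 1951.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- E. Hallman. Extremal bounds for Gaussian trace estimation. arXiv preprint, 2024.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
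- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 1963.
- M. Kwaśnicki. Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.*, 2019.
- M. Kwaśnicki. A new class of bell-shaped functions. *Trans. Amer. Math. Soc.*, 2020.
- I. Osband, B. Van Roy and Z. Wen. Generalization and exploration via randomized value functions. *ICML*, 2016.
- P. Perrault. Sharper perturbed-Kullback-Leibler exponential tail bounds for Beta and Dirichlet distributions. arXiv:2508.07991, 2025.
- G. Székely and N. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 2003.
- C. Tang. Simplex slicing: an asymptotically-sharp lower bound. *Adv. Math.*, 2024.
- D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. *NeurIPS*, 2022.
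- W. van Zwet. *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.
- Y. Xu, X. Wei and C. Chen. OPSRL-SSP: optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337, 2026.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## A Missing proofs from Sections 4.2 and 5.4

**Lemma A.1.** *The function $f_{12}''$ of Lemma 5.4 has at most two zeros on $\{f_{12}>0\}$.*

*Proof.* The density $f_{12}$ is real analytic on each side of the point $-\sum_i\alpha_ic_i$. To see this, rotate the inversion contour from the imaginary axis to the rays $\arg z=\pm\pi/4$ or $\arg z=\pm3\pi/4$. It follows that $f_{12}''$ cannot vanish on an interval where $f_{12}>0$. Otherwise $f_{12}$ would be affine, and hence zero, on a half-line meeting that interval.

By reflection we may assume $c_2>0$. Suppose there are three zeros $x_1<x_2<x_3$. The function $e^{x/c_2}f_{12}''(x)$ vanishes at these points and at $-\infty$, and it is not identically zero on any of the three intervals between them. Its derivative therefore takes both signs on each interval.

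By (11), that derivative is $c_2^{-1}e^{x/c_2}f_1''(x)$. So the bounded continuous function $f_1''$ changes sign at least three times. This remains true after convolution with a narrow Gaussian, which contradicts Fact 2. ∎

**Lemma A.2.** *Let $b\ge2$, $0\le\delta\le1/8$ and $Y_b=(G_b-b)/\sqrt b$. Then $\Pr(Y_b\ge\delta)$ increases with $b$, and $\Pr(Y_b\le-\delta)\ge\Pr(Y_b\ge\delta)$.*

*Proof.* Let $q_b$ be the density of $Y_b$. For $y\ge0$, put $v=y/\sqrt b$ and $x=1+v$. Direct differentiation gives
$$\partial_b\log q_b(y)=\epsilon_b+\frac v{2bx}-w(x),$$
where
$$w(x)=\frac{x-1/x}2-\log x,\qquad \epsilon_b=\log b-\frac{\Gamma'(b)}{\Gamma(b)}-\frac1{2b}\ge\frac1{12b^2}-\frac1{120b^4}\ge\frac1{24b^2}.$$
The first inequality is the standard Stirling bound for the digamma function.

Since $w(1)=0$ and $w'=v^2/(2x^2)$, we have $v^3/(6x^2)\le w\le v^3/6$. It follows that $x\,(w/v)'\le v/(3x)$. Define
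$$k(x)=\frac{w(x)}{bv}-\frac1{24b^2x}.$$
Then
$$\frac1{q_b}\frac d{dy}\big(\sqrt b\,x\,k\,q_b\big)=xk'-bvk\le\frac v{3bx}+\frac1{24b^2x}+\frac v{24bx}-w\le\partial_b\log q_b .$$
Multiplying by $q_b$ and integrating over $y\ge\delta$ gives
$$\partial_b\Pr(Y_b\ge\delta)\ge\frac{q_b(\delta)}{b^{3/2}}\Big(\frac1{24}-\frac{(1+\delta)\delta^2}6\Big)>0. \tag{14}$$
This proves the first claim.

Because $\epsilon_b>0$, the value $q_b(0)$ increases with $b$. Also $\Pr(Y_b\ge0)\to1/2$ as $b\to\infty$. Integrating (14) at threshold $0$ from $b$ to $\infty$ gives
$$1-2\Pr(Y_b\ge0)\ge\frac{q_b(0)}{6\sqrt b}.$$
For $0\le y\le\delta$ we have $q_b(y)\le q_b(0)$ and $q_b(-y)/q_b(y)\le e^{2v}\le1+3v$. Hence
$$\Pr(Y_b\le-\delta)-\Pr(Y_b\ge\delta)\ge\frac{q_b(0)}{\sqrt b}\Big(\frac16-\frac{3\delta^2}2\Big)>0.\qquad∎$$

## B Useful facts

**Fact 1 (Gil-Pelaez, 1951).** If a real random variable $X$ has no atom at $0$, then
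$$\Pr(X\ge0)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\mathbb Ee^{iyX}}y\,dy .$$

**Fact 2 (Kwaśnicki, 2020).** Let $X$ be a finite linear combination of independent gamma variables, with coefficients of either sign, plus an independent nondegenerate Gaussian. Then the $n$-th derivative of the density of $X$ changes sign exactly $n$ times. This is a special case of the bell-shape theorem for extended generalized gamma convolutions, and we use it only for $n=2$.
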